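# Counted, Not Exchanged: A Direct Proof of Optimal Unit-Cost Disclosure in Agent Leaderboards

Claude

*Autonomous unpublished manuscript*

## Abstract

Agent leaderboards may be backed by only part of the underlying evaluation record. A reporter who knows the whole record can choose that part to favor one system. Li, Liu, and Zhao showed that a sorting algorithm finds the most favorable release in polynomial time when outcomes are binary, systems share a denominator, and each system's rows are partitioned into unit-cost bundles. Their proof modifies an optimal release through four lemmas. We prove the same theorem, for the same algorithm, by one count. Any release contains, for each opponent it beats, at least as many bundles as the algorithm needs for that opponent with the same number of target bundles. Adding these bounds shows that the algorithm can afford as many wins. No lemma or exchange step is needed. The count also covers scores in $[0,1]$ with unequal denominators, and it gives a pseudo-polynomial algorithm for positive integer costs.

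## 1 Introduction

Language-model agents are compared on leaderboards whose supporting records can be too large or too sensitive to publish. A partial release still certifies that one system beats another if the comparison holds however the withheld trials turned out.

But the reporter decides what to withhold. How far can a limited, truthful release favor a chosen system? Li et al. (2026) answer this in their main structural result, Theorem 3. For binary outcomes, a common denominator, and unit-cost bundles that partition each system's rows, they give an exact polynomial algorithm. It tries each number of target bundles and then buys the cheapest wins.

The distinction behind this paper is between *transforming* a release and *counting* it. Li et al. transform an optimum into one that their algorithm could produce, checking that each modification preserves optimality. We take an arbitrary release, leave it unchanged, and count how many bundles it opens from each system. These counts already show that the algorithm does at least as well.

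The result is a one-paragraph optimality proof, with the original hypotheses and running time (Theorem 1; Appendix A.1). The same paragraph extends to partial credit and to integer costs (Corollaries 1 and 2). We also shorten the reduction in their companion hardness theorem for unequal costs (Theorem 2). The model, the unit-cost algorithm, and the optimality and hardness statements are due to Li et al. Our contribution is the proofs and the two corollaries.

## 2 Related Work

**Selective disclosure in leaderboards.** Li et al. (2026) introduce the target-attention problem, and theirs is the only earlier proof of its solution that we know. We keep their observation that leaving higher-ranked systems unopened prevents every certified loss. Their support rule is a worst-case bound of the kind used in partial identification (Manski, 2003).

**Smallest certificates.** Sorting and taking a shortest prefix is the standard way to certify one linear threshold with few items. Marques-Silva et al. (2020) use it to explain linear classifiers. Megow and Schlöter (2023, proof of Theorem 2.3) bound a feasible query set from below by a shortest prefix in each of several disjoint sets, and then add the bounds. This is the closest precedent for our count. Their problem requires meeting every threshold, whereas here a budget limits how many thresholds are met.

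**Certified rankings under a budget.** Sui and Tang (2026) compute minimum top-$k$ certificates from the best bound each candidate can attain at each budget. The functions $T_i$ below play the same role. Wang et al. (2026) use sorted prefixes to certify individual rank reversals. Their queries reveal a row for all systems at once, and they formulate the shared-budget problem as an integer program. Our proofs do not depend on any result from these papers.

## 3 Certification From Partial Evidence

### 3.1 Ledger and support

Each system $i$ has $N\ge1$ binary outcomes, partitioned into a set $\mathcal E_i$ of $m_i$ bundles. Different systems have disjoint bundle sets, and there are $M$ bundles in total. This frame is fixed before selection. A sender who knows every outcome opens a set $\mathcal S$ of bundles, called a *release*. Each bundle costs one, and the release is *feasible* if $|\mathcal S|\le B$, where $B\ge 0$ is an integer.

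Write $s_i(\mathcal S)$ and $f_i(\mathcal S)$ for the opened successes and failures of system $i$. A claim $a>b$ is *supported* if $a$ has more successes than $b$ under every assignment of the unopened outcomes. The worst assignment makes all unopened rows of $a$ fail and all unopened rows of $b$ succeed. The totals are then $s_a(\mathcal S)$ and $N-f_b(\mathcal S)$. Hence $a>b$ is supported exactly when

$$s_a(\mathcal S)+f_b(\mathcal S)>N. \tag{1}$$

For integer counts, this is Equation 4 of Li et al.

### 3.2 Target attention

Fix a target $j$. The declared claims involving $j$ are $j>k$ for $k\in D_j$ and $h>j$ for $h\in H_j$. Here $D_j$ and $H_j$ are disjoint sets of lower- and higher-ranked systems. Put $d=|D_j|$ and $d_j=|D_j|+|H_j|\ge1$.

Let $W_j(\mathcal S)$ count the supported claims $j>k$, and let $L_j(\mathcal S)$ count the supported claims $h>j$. The sender maximizes

$$I_j(\mathcal S)=\frac{W_j(\mathcal S)-L_j(\mathcal S)}{d_j} \tag{2}$$

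over feasible releases.

## 4 Optimal Disclosure by Counting

### 4.1 Prefixes and prices

List the target's bundles by decreasing successes. For each $k\in D_j$, list the bundles of $k$ by decreasing failures. Break ties arbitrarily. Let $T_i(r)$ be the total of the first $r$ entries in the list of system $i$, with $T_i(0)=0$.

The $t$-th largest entry of a sublist is at most the $t$-th largest entry of the whole list. A release that opens $n_i$ bundles of each system $i$ therefore satisfies

$$s_j(\mathcal S)\le T_j(n_j),\qquad f_k(\mathcal S)\le T_k(n_k)\quad(k\in D_j). \tag{3}$$

The algorithm of Li et al. proceeds as follows.

1. Try each $q=0,\dots,\min(B,m_j)$.
2. Open the first $q$ target bundles.
3. Give each $k\in D_j$ the *price*
$$p_k(q)=\min\{\,r\in\{0,\dots,m_k\}: T_j(q)+T_k(r)>N\,\}, \tag{4}$$
with $\min\emptyset=\infty$.
4. Take the opponents in increasing order of price. For each one, open its first $p_k(q)$ bundles. Stop when the next price would bring the total paid for opponents above $B-q$, or when no opponent remains.

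Call the resulting feasible release $G_q$. The algorithm returns a $G_q$ with the largest attention.

**Worked binary example.** Let $N=12$ and $B=7$, and give each system four bundles of three rows. The target's bundles contain $3,3,3,0$ successes. Two lower opponents have bundles with $3,3,3,1$ and $3,2,2,1$ failures. For $q=2,3,4$, the price pairs are $(3,3)$, $(2,2)$, and $(2,2)$, and the remaining budgets are $5$, $4$, and $3$. For $q\le1$, the second price is infinite. Only $q=3$ buys both wins.

### 4.2 Exact unit-cost optimization

**Theorem 1 (Exact target attention; Li et al., 2026, Theorem 3).** *In the binary, common-denominator, unit-cost model of Section 3, let $\mathcal S$ be any feasible release, and let $q$ be its number of target bundles. Then*

$$W_j(G_q)\ge W_j(\mathcal S)\qquad\text{and}\qquad L_j(G_q)=0.$$

*Consequently, the algorithm maximizes $I_j$ over all feasible releases. It can be implemented with $O(M\log M+m_j\,d\log(d+1))$ arithmetic operations and comparisons, and so runs in polynomial time.*

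The price $p_k(q)$ is the length of the prefix that the algorithm buys. It is also a lower bound on what any release with $q$ target bundles spends to beat $k$. The opponents beaten by $\mathcal S$ are therefore affordable at the algorithm's prices, and so are equally many cheapest opponents. Appendix A gives all proofs.

**Corollary 1 (Other utilities and partial credit).** *With unit-cost bundles partitioning each system's rows, the following hold.*

*(a) Some $G_q$ maximizes every utility $u(W_j,L_j)$ that is nondecreasing in wins and nonincreasing in losses.*

*(b) Suppose system $i$ has $N_i\ge1$ rows with rational scores in $[0,1]$, unopened scores range independently over $[0,1]$, and systems are compared by mean score. After rescaling, the algorithm remains exact and polynomial, and part (a) still holds.*

### 4.3 Unequal costs

The count does not depend on how the functions $T_i$ are computed. Sorting computes them for unit costs, and a knapsack table computes their analogue for integer costs.

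**Corollary 2 (Integer costs).** *In the model of Section 3, give the bundles positive integer costs and let $B$ bound the total cost. A release maximizing $I_j$ can be found in $O\big((B+1)(M+d\log(d+1))\big)$ arithmetic operations and comparisons.*

Li et al. note that a pseudo-polynomial algorithm exists for the single-win problem. Corollary 2 gives one for the full attention objective.

**Theorem 2 (Hardness with unequal costs; Li et al., 2026, Theorem 4).** *Let costs be positive integers, and let all counts and costs be written in binary. It is weakly NP-complete to decide whether some release within budget supports a given target win. This holds already for two systems with binary outcomes, a common denominator, and single-system bundles.*

The original reduction uses a second, unaffordable target bundle. We start from PARTITION, a special case of their knapsack problem, and use just one target bundle.

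## 5 Comparison of the Proofs

Table 1 accounts for every step of the original optimality proof.

| Step in Li et al., Appendix A.3 | Treatment here |
|---|---|
| Lemma 1: delete higher-ranked bundles from an optimum | Not needed, since every release has $I_j\le W_j/d_j$ |
| Lemma 2: the modified optimum has no loss | Checked only for $G_q$, in one line |
| Lemma 3: exchange target bundles, using Lemma 2 to rule out new losses | No exchange; Equation 3 bounds the target's contribution |
| Lemma 4: after fixing those bundles, opponents have independent minimum prefixes | No separate step; the same application of Equation 3 gives $p_k(q)\le n_k$ |
| Buy the cheapest prefixes and enumerate $q$ | Retained, as the conclusion of the count |

*Table 1: The original steps and their counterparts.*

The first three original lemmas form a chain because changing a release might create a loss. Our proof changes no release, so it never has to show that a change is harmless. What remains is one inequality for each beaten opponent, the sum of these inequalities, and a check that the output has no loss.

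## 6 Discussion

**Where are the assumptions used?** Single-system bundles allow the opponents' costs to be added without double counting. Unconstrained unopened rows give Equation 1 and prevent an unopened system from certifying a win. Equal weights on wins justify buying the cheapest opponents first. Unit costs are needed only to evaluate $T_i$ by sorting and to keep the range of $q$ small.

**Checking an optimum.** The price table is itself a certificate. To rule out $w$ wins, a checker verifies for each $q$ that the $w$ smallest prices total more than $B-q$.

## 7 Conclusion

In the unit-cost model, every feasible release pays at least the algorithm's price for each win it certifies. Adding these payments proves that the algorithm of Li et al. is optimal. The same count handles scores in $[0,1]$ in polynomial time and integer costs in pseudo-polynomial time.

## 8 Limitations

Theorem 1 is a known result, and we do not improve its algorithm. The ingredients of the new proof are elementary and have the precedents given in Section 2. The argument does not cover bundles shared between systems or constraints that couple unopened outcomes. It assumes a trustworthy frame and concerns one finite ledger.

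## 9 Ethical Considerations

This paper uses no benchmark data and makes no claim about any reporter's conduct. The algorithm could be used to prepare a favorable release. It also lets an auditor with the full ledger compute how favorable a release could be.

## A Complete Proofs

### A.1 Exact unit-cost optimization

*Proof of Theorem 1.* Let the feasible release $\mathcal S$ open $n_i$ bundles of system $i$, so that $q=n_j\le\min(B,m_j)$. Let $K\subseteq D_j$ be the set of opponents it beats. For $k\in K$, Equations 1 and 3 give

$$N<s_j(\mathcal S)+f_k(\mathcal S)\le T_j(q)+T_k(n_k),$$

so $p_k(q)\le n_k$ by Equation 4. The bundle sets are disjoint, hence

$$\sum_{k\in K}p_k(q)\;\le\;\sum_{k\in K}n_k\;\le\;B-q.$$

The $|K|$ smallest prices total no more than the left side. Step 4 therefore buys at least $|K|$ prefixes, and each supports a win by Equation 4. The release $G_q$ opens no bundle of any $h\in H_j$, so $s_h(G_q)+f_j(G_q)\le 0+N$ and no loss is supported. Thus

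$$I_j(G_q)\ge |K|/d_j\ge I_j(\mathcal S).$$

Since $\mathcal S$ was arbitrary, the best $G_q$ is optimal.

*Running time.* Sorting the bundles and forming prefix sums takes $O(M\log M)$ operations. Prices never increase with $q$, so one backward scan of each opponent's list finds all its prices, in $O(M+m_jd)$ operations overall. Sorting and adding the prices takes $O(d\log(d+1))$ operations for each of at most $m_j+1$ values of $q$. An unopened opponent is never beaten, because $s_j\le N$. Hence $d_jI_j(G_q)$ is the number of prefixes bought, and only the best release has to be constructed. All numbers have polynomial bit length. $\square$

### A.2 Other utilities and partial credit

*Proof of Corollary 1.* Choose a $G_q$ with the most wins. By Theorem 1, it has at least as many wins as any feasible release, and it has no losses. This proves (a).

For (b), assign a bundle of system $i$ with $\ell$ rows and total score $y$ the success value $y/N_i$ and the failure value $(\ell-y)/N_i$. Let $s_i$ and $f_i$ sum these values over opened bundles, so both lie in $[0,1]$. The lowest possible mean of $a$ is $s_a$, and the highest possible mean of $b$ is $1-f_b$. One completion attains both. Equation 1 therefore holds with $N$ replaced by $1$.

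The proof in Appendix A.1 never uses integrality of the bundle values, so it applies with this replacement. Sums of the rational inputs have polynomial bit length. $\square$

### A.3 Integer costs

*Proof of Corollary 2.* For $0\le r\le B$, redefine $T_j(r)$ as the largest number of successes in a subset of $\mathcal E_j$ costing at most $r$. Define $T_k(r)$ in the same way using failures.

For one system, with bundle values $v_t$ and costs $c_t$, use the standard knapsack recurrence (Bellman, 1957):

$$V_0(r)=0,\qquad V_t(r)=\max\{V_{t-1}(r),\;v_t+V_{t-1}(r-c_t)\}.$$

The second term is omitted when $c_t>r$. The two terms correspond to skipping and taking bundle $t$, so $T_i=V_{m_i}$, and backtracking recovers a subset attaining any entry. All tables together take $O(M(B+1))$ operations.

Run the algorithm with $q$ and $r$ ranging over $0,\dots,B$, using attaining subsets in place of prefixes. Each $G_q$ costs at most $B$. For a feasible $\mathcal S$, let $n_i$ be the cost of $\mathcal S\cap\mathcal E_i$. Equation 3 now holds by definition, and $\sum_i n_i\le B$. The optimality proof in Appendix A.1 applies unchanged.

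Finding the prices takes $O(d(B+1))$ operations by the same backward scans. Sorting them for all $q$ takes $O((B+1)d\log(d+1))$. $\square$

### A.4 Hardness with unequal costs

*Proof of Theorem 2.* A release is a polynomial-size witness, so the problem is in NP. Corollary 2 with one opponent solves it in pseudo-polynomial time.

For hardness, we use the NP-complete problem PARTITION (Garey and Johnson, 1979). Given positive integers $a_1,\dots,a_n$ with sum $2V\ge2$, it asks whether some subset sums to $V$.

Set $N=2V$ and $B=V+1$. The target has a single bundle of cost one, with $V+1$ successes and $V-1$ failures. The opponent has $n$ bundles, where bundle $t$ consists of $a_t$ failures and costs $a_t$. The construction has polynomial size in binary.

By Equation 1, a win requires the target bundle. Suppose it is opened together with opponent bundles whose sizes total $x$. The release is within budget exactly when $x\le V$. It supports the win exactly when $V+1+x>2V$, that is, when $x\ge V$. An affordable win therefore exists if and only if some subset sums to $V$. $\square$
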